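\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sech}{sech}

\title{Safe Output Regulation of a Nonlinear Heavy Cable from Near Hover:\\ With Unlimited Thrust, a Safe Path Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies safe output regulation for a UAV that carries a payload on a heavy inextensible cable, using the nonlinear three-dimensional equations of motion. The only input is the force at the upper end of the cable. The input is open-loop and unlimited in size, and the model has no wind, bending stiffness or self-contact. We construct exact motions in which the cable is spun into an arbitrarily small coil without ever losing tension. The initial state must be close to hover, and the coil needs a preparation time that depends only on the plant and on the clearance around the hanging cable. We prove that:
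1) after the preparation, the payload, the UAV and the whole cable can be kept in any funnel around any continuous path;
2) among arbitrary obstacles that move only after the preparation, safe output regulation is solvable if and only if a single point can approach the reference along a continuous safe path;
3) among fixed obstacles, exact safe delivery between two collision-free hover positions is possible if and only if they lie in the same component of the free space;
4) given enough vertical room, the preparation can be made arbitrarily short and the initial velocity can be arbitrary.
The last property removes the propagation dead time that limits safe control of the linearized cable.
\end{abstract}

\section{Introduction}

\subsection{Motion Planning for Heavy Cables}
A heavy inextensible cable obeys a nonlinear wave equation whose wave speed is set by an unknown tension. Local well-posedness with a free end was proved in \cite{Preston,Iguchi}. For control, the basic observation is that the trajectory of the lower end determines the whole motion. It was made for chains of pendulums in \cite{Murray} and for the linearized PDE in \cite{Petit}, and it was used to compute motions of nonlinear ropes in \cite{Knuppel,Strohle}. Recent feedback designs include backstepping for the heavy chain PDE \cite{KrsticChain} and predictive control of a reduced nonlinear model \cite{Rapuano}.

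This parametrization does not say which routes can be flown. An aggressive payload trajectory may require the tension to vanish somewhere. A slow one keeps the cable nearly vertical, and so requires room for its full length. Passage through narrow openings has been planned numerically for a massless cable \cite{Tang}. We know of no criterion for a continuum cable with mass.

\subsection{Safe Control}
Barrier functions \cite{Ames} and nonovershooting designs \cite{Bement} have been carried over to several classes of PDE and delay systems \cite{Koga,Jiang,Zhao}. Wang and Krstic \cite{WK} introduced safe output regulation for PDEs. They solved it for linear $2\times2$ hyperbolic PDE-ODE systems, by output feedback and under distributed disturbances. Their application is a UAV whose suspended payload must follow a reference without hitting a barrier.

Three restrictions separate their theorem from that task. The cable is linearized and moves in one lateral direction. The safe set is a half-line, and only the payload has to remain in it. Finally, the input reaches the payload after a dead time, so safety during that time has to be assumed \cite[Definition~1]{WK}. We ask when safe regulation is possible for the nonlinear cable itself, if the obstacles are arbitrary and every point of the cable must avoid them.

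\subsection{Main Contributions}
1) From states near hover, and after a preparation time that is independent of the route, the entire system can follow any continuous path within any continuous positive tolerance (Theorem~\ref{th:1}). The tension stays strictly positive.

2) This gives necessary and sufficient conditions for safe regulation and for safe delivery from such states, provided that the obstacles are at rest during the preparation (Theorem~\ref{th:2}). The conditions are topological. They involve no exosystem, and no smoothness or monotonicity of the barrier function.

3) For a nearly vertical cable with vertical room, there is no dead time, whatever the initial velocity (Theorem~\ref{th:3}).

These are solvability results, and they do not replace the feedback design of \cite{WK}. The input is computed from the exact initial state and may be very large. As in \cite{Preston,Iguchi}, self-contact is not modeled, and our coils may pass through themselves.

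Several ingredients are classical: rotating chains \cite{Kolodner}, quasi-static deformation \cite{CoronTrelat} and its use between rotation modes \cite{Pham}, the exchange of space and time \cite{Li}, path approximation by fast oscillations \cite{Sussmann}, time rescaling \cite{CoronEuler}, and analytic estimates with a shrinking radius \cite{Nirenberg}. The new step is Lemma~\ref{lem:pass}. A small coil that spins uniformly with no net force necessarily has points of zero tension. We show that the motion can circle around this singular state fast enough for the coil to stay in place.

\subsection{Notation}
\begin{itemize}
\item The vectors $e_1,e_2,e_3$ form the standard basis of $\R^3$, with $e_3$ pointing up.
\item We write $Jx=e_3\times x$, and $x^\perp=-J^2x$ for the horizontal part of $x$.
\item The symbol $\|\cdot\|$ denotes the $L^2$ norm in the arclength $s$, and $\partial w=(w_s,w_t)$.
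\item Constants $c,C>0$ may change from line to line. All constants may depend on the plant parameters.
\end{itemize}

\section{Problem Formulation}

\subsection{Plant}
We take the length and the mass of the cable as units. Let $\kappa>0$ be the ratio of the cable mass to the payload mass, and let $g>0$ be the gravitational acceleration. The position $r(s,t)\in\R^3$ and the internal force $N(s,t)\in\R^3$, $s\in[0,1]$, satisfy
\begin{align}
r_{tt}+ge_3&=N_s, & r_s&=N/|N|,\label{eq:p1}\\
\ddot y+ge_3&=\kappa N(0,t), & N(1,t)&=U(t).\label{eq:p2}
\end{align}
The payload is at $y(t)=r(0,t)$, the UAV is at $r(1,t)$, and $U$ is the input.

A \emph{motion} is a solution with $N\ne0$ everywhere, $y\in C^2$, $|N(0,\cdot)|$ locally Lipschitz, and
\[
r_s\in C_tH^2_s\cap C^1_tH^1_s\cap C^2_tL^2_s .
\]
A \emph{state} is a pair $(r,r_t)\in H^3\times H^2$ with $|r_s|=1$, $r_s\cdot r_{st}=0$ and $r_{ss}(0)=0$. Distances between states are measured in $H^3\times H^2$. Appendix~\ref{app:A} shows that every motion satisfies $r_{ss}(0,t)=0$, and that a motion is determined by its initial state and its input. To construct an input, it is therefore enough to construct a motion.

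\emph{Hover} at $y_0$ is the equilibrium $r=y_0+se_3$, $N=g(s+1/\kappa)e_3$. It occupies the segment $\Sigma(y_0)=\{y_0+se_3:0\le s\le1\}$. The following local result is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:settle}
There are $t_s,\delta_s,C>0$ such that every state at distance $\delta\le\delta_s$ from hover at $y_0$ starts a motion that stays within $C\delta$ of this hover and equals it for $t\ge t_s$.
\end{lemma}

\subsection{Reference and safe set}
The reference $y_r:[0,\infty)\to\R^3$ is any continuous function. The safe set is $\mathcal C(t)=\{h(\cdot,t)>0\}$, where the barrier function $h:\R^3\times[0,\infty)\to\R$ is continuous. Every open subset of space-time can be written in this way.

\begin{definition}
A motion is \emph{safe} if $r(s,t)\in\mathcal C(t)$ for all $s\in[0,1]$ and $t\ge0$. A \emph{safe path} from $y_0$ is a continuous map $\gamma:[0,\infty)\to\R^3$ with $\gamma(0)=y_0$ and $\gamma(t)\in\mathcal C(t)$ for all $t$.
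\end{definition}

\subsection{Control objective}
\emph{Safe output regulation} asks for a safe motion with $y(t)-y_r(t)\to0$. \emph{Safe delivery} to $y_f$ asks for a safe motion that equals hover at $y_f$ after a finite time.

\section{Safe Control Design}
Two transformations are used. The first passes to a frame that moves along the route and spins at a variable rate. The second treats arclength as the evolution variable, which allows known solutions to be joined. We then construct the solutions to be joined.

\subsection{First transformation}
Choose a smooth path $\Gamma(t)$ and smooth scalar functions $R(\phi),\lambda(\phi),z(\phi)$ of a rotation angle $\phi$. We call $(R,\lambda,z)$ the \emph{schedule}. Relate angle and time by $d\phi/dt=e^{\lambda}$, and put
\begin{equation}\label{eq:T1}
r=\Gamma(t)+z(\phi)e_3+e^{\phi J}x(s,\phi),\qquad N=e^{2\lambda}e^{\phi J}n(s,\phi).
\end{equation}
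Let $D=\partial_\phi+J$. Since $\partial_t^2=e^{2\lambda}(\partial_\phi^2+\lambda'\partial_\phi)$, formula \eqref{eq:T1} defines a motion, with input $U=N(1,t)$, whenever $(x,n)$ is a smooth solution of
\begin{equation}\label{eq:S}
\begin{aligned}
n_s&=(D^2+bD)x+f, & x_s&=n/|n|,\\
\kappa n(0,\phi)&=(D^2+bD)(Re_1)+f,\quad & x(0,\phi)&=Re_1 .
\end{aligned}
\end{equation}
Here
\begin{equation}\label{eq:f}
b=\lambda',\qquad f=(z''+\lambda'z')e_3+e^{-2\lambda}e^{-\phi J}(\ddot\Gamma+ge_3).
\end{equation}
We call $(R,b,f)$ the \emph{data} of \eqref{eq:S}. Solutions are always required to have $n\ne0$. Gravity and the route appear only in the last term of \eqref{eq:f}, which is small at high spin rates.

System \eqref{eq:S} is invariant under translations of $\phi$. With $M=\operatorname{diag}(1,-1,1)$ we have $MJ=-JM$, so it is also invariant under the \emph{reversal}
\begin{equation}\label{eq:rev}
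(x,n,R,b,f)(\phi)\mapsto(Mx,Mn,R,-b,Mf)(-\phi).
\end{equation}

\subsection{Second transformation}
Write $n=T\tau$ with $T=|n|$. Differentiating \eqref{eq:S} in $s$ gives $(T\tau)_{ss}=(D^2+bD)\tau$. Taking the component along $\tau$ gives an equation for $T_{ss}$. Thus $W=(\tau,T,S,p,q)=(\tau,T,T_s,\tau_s,D\tau)$ satisfies
\begin{equation}\label{eq:W}
\begin{gathered}
\tau_s=p,\qquad T_s=S,\qquad S_s=T|p|^2-|q|^2,\qquad q_s=Dp,\\
Tp_s=(D+b)q-2Sp-(T|p|^2-|q|^2)\tau .
\end{gathered}
\end{equation}
At $s=0$, the data determine $T$, $\tau$ and $q=D\tau$. The relation $n_s=\kappa n$ there gives $S=\kappa T$ and $p=0$.

For $T>0$, system \eqref{eq:W} is symmetric hyperbolic with $s$ as evolution variable. Its characteristic slopes $d\phi/ds$ are $0$ and $\pm T^{-1/2}$.

Conversely, let $W$ solve \eqref{eq:W} with these Cauchy data and $T>0$. Then $(q-D\tau)_s=0$, so $q=D\tau$. The function $m=|\tau|^2-1$ satisfies
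\begin{equation}\label{eq:m}
Tm_{ss}+2T_sm_s+2T_{ss}m=m_{\phi\phi}+bm_\phi
\end{equation}
with zero Cauchy data, so $m=0$. Hence $x=Re_1+\int_0^s\tau$ and $n=T\tau$ solve \eqref{eq:S}.

We use the standard theory of symmetric hyperbolic systems in one space variable \cite{Kato,Majda}. Smooth $H^2$ data have a smooth local solution. It continues as long as its $H^2$ norm is bounded and its values stay in a compact part of the region of hyperbolicity. Uniqueness holds in domains of determinacy. For \eqref{eq:S}, the last fact reads as follows.
\begin{itemize}
\item[(U)] Two solutions with the same data on $|\phi-\phi_0|\le H$ agree at $\phi=\phi_0$ if one of them satisfies $\int_0^1\sup_\phi|n|^{-1/2}ds\le H$.
\end{itemize}

\begin{definition}
A family $\mathcal K$ of solutions of \eqref{eq:S} on $[0,1]\times\R$ is \emph{regular} if $|n|$ has a positive lower bound on the family, and if the data, the solutions and their derivatives of each order are uniformly bounded.
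\end{definition}

\begin{lemma}\label{lem:glue}
For every regular family $\mathcal K$ and every $\eta>0$ there are $H,\varepsilon>0$ with the following property. Call smooth data \emph{admissible at $\phi_0$} if they are within $\varepsilon$, in $C^5[\phi_0-H,\phi_0+H]$, of the data of some $(\bar x,\bar n)\in\mathcal K$. If the data are admissible at every point of an interval $I$, then \eqref{eq:S} has a smooth solution on $[0,1]\times I$. It satisfies $|n|\ge\frac12\inf_{\mathcal K}|\bar n|$. At each $\phi_0\in I$, and for each such member,
\begin{equation}\label{eq:close}
|x-\bar x|+|Dx-D\bar x|+|n-\bar n|\le\eta .
\end{equation}
The left side is zero if the two data coincide on the window.
\end{lemma}

\begin{proof}
Let $c_0=\inf_{\mathcal K}|\bar n|$ and $H=(2/c_0)^{1/2}+2$. Fix $\phi_0$. Using a fixed cutoff, replace the data by data that are unchanged on $|\phi-\phi_0|\le H-1$ and equal those of the member outside the window.

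The difference $V=W-\bar W$ then solves a symmetric hyperbolic system with smooth, compactly supported Cauchy data of size $O(\varepsilon)$ in $H^2(\R)$. While $\|V\|_{H^2}$ is small we have $T\ge c_0/2$, and the energy estimate gives
\[
\|V(s)\|_{H^2}\le C\varepsilon+C\int_0^s\|V(s')\|_{H^2}\,ds' ,
\]
where $C$ depends only on $\mathcal K$. For small $\varepsilon$, the solution therefore reaches $s=1$, with $\|V\|_{H^2}\le C\varepsilon$. Since $Dx=D(Re_1)+\int_0^sq$, this gives \eqref{eq:close}.

By (U), the solutions built for two centers at distance at most one agree at both centers, whichever members are used. They therefore define one smooth solution on $[0,1]\times I$. The last assertion also follows from (U).
\end{proof}

\subsection{Steady rotations}
For constant data $(R,b,ae_3)$, a solution $(x,n)=(X(s),Z(s))$ that is independent of $\phi$ satisfies
\begin{equation}\label{eq:steady}
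Z'=-X^\perp+bJX+ae_3,\quad X'=Z/|Z|,\quad X(0)=Re_1,\quad \kappa Z(0)=Z'(0).
\end{equation}
Put $A(R)=(R^2+3R/\kappa)^{1/2}$.

\begin{lemma}\label{lem:steady}
Let $R\ge0$ and $|b|\le1$, with $a\ne0$ or $bR\ne0$.

1) Problem \eqref{eq:steady} has a solution on $[0,1]$ that depends smoothly on $(R,b,a)$. It satisfies $|X^\perp|\le A(R)+|b|$. Moreover, $X_3=0$ if $a=0$, and $0\le X_3\le1$ if $a>0$.

2) Fix $R>0$ and $C_0\ge1$. If $\nu>0$ is small enough and $\nu/C_0\le|a|+|b|\le C_0\nu$, then, with $\ell=\log(1/\nu)$,
\begin{equation}\label{eq:log}
|Z|\ge c\nu,\qquad \int_0^1\frac{ds}{|Z|}\le C\ell,\qquad |X_3|\le C\nu\ell .
\end{equation}
The constants depend only on $R$ and $C_0$.
\end{lemma}

\begin{proof}
1) As long as the solution exists, $|X|\le R+1$ and
\[
Z_3=a\Big(s+\frac1\kappa\Big),\qquad JX\cdot Z=b\Big(\frac{R^2}{\kappa}+\int_0^s|X^\perp|^2\Big).
\]
Therefore
\begin{equation}\label{eq:low}
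\kappa|Z|\ge\max\{|a|,\ |b|R^2/(R+1)\}>0 .
\end{equation}
This gives existence on $[0,1]$ and smooth dependence. The claims on $X_3$ follow from $X_3'=Z_3/|Z|$.

The function $G=|Z|-|Z_3|+\frac12|X^\perp|^2$ satisfies $2G(0)\le A(R)^2$ and
\[
G'=X'\cdot(bJX+ae_3)-|a|\le|b|\sqrt{2G}.
\]
Hence $|X^\perp|\le\sqrt{2G}\le A(R)+|b|$.

2) The first bound follows from \eqref{eq:low}. The function $|Z|+\frac12|X^\perp|^2$ is at least $R/\kappa$ at $s=0$, and its derivative is $O(\nu)$. Since $|Z'|\ge|X^\perp|$, we obtain $|Z|+|Z'|\ge4c_1$, with $c_1>0$ independent of $\nu$. We also have $|Z'|+|Z''|\le C$.

Consequently, $[0,1]$ can be cut into a bounded number of intervals, on each of which one of two cases holds. Either $|Z|\ge c_1$, or $e\cdot Z'\ge c_1$ for a fixed unit vector $e$. In the second case, use $|Z|\ge\max\{|e\cdot Z|,c\nu\}$ and take $e\cdot Z$ as the variable of integration. This gives the second bound. The third follows from it, because $|Z_3|\le C\nu$.
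\end{proof}

The solutions with $b=0$ and $a>0$ will be called \emph{whirls}. The whirl with $R=0$ is the hanging cable. The solutions with $a=0$ and $bR\ne0$ will be called \emph{spirals}. A spiral with small $R$ and $b$ is a small flat coil.

Steady rotations alone cannot keep a fast coil in place. If $a\ne0$ is sustained at a high spin rate, the coil runs away along its axis. If $b\ne0$ is sustained, the spin rate blows up in finite time or decays to zero. If $a=b=0$, then $Z=-(R/\kappa+Rs-s^2/2)e_1$, which vanishes inside the cable when $R$ is small. We shall therefore move $(b,a)$ around the origin. Lemma~\ref{lem:glue} permits this at some slow rate, but gives no bound on the axial drift that accumulates meanwhile. The next lemma provides a rate that is fast enough.

\subsection{Passage near zero tension}

\begin{lemma}\label{lem:pass}
Fix $R>0$ and $C_0\ge1$, and let $\nu>0$ be small enough. Let $a,b$ be holomorphic in the strip $|\operatorname{Im}\phi|<\nu^{-1/4}$ and real on $\R$. Suppose that
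\[
|a|+|b|\le C_0\nu\ \text{ in the strip},\qquad |a|+|b|\ge\nu/C_0\ \text{ on }\R .
\]
Then \eqref{eq:S} with data $(R,b,ae_3)$ has a solution on $[0,1]\times\R$. Its translates form a regular family, and
\begin{equation}\label{eq:size}
|x|\le A(R)+C\nu\log(1/\nu).
\end{equation}
The constant $C$ and the threshold for $\nu$ depend only on $R$ and $C_0$.
\end{lemma}

\begin{proof}
Let $\ell=\log(1/\nu)$ and fix $\phi_0\in\R$. Let $(X,Z)$ be the steady solution for $b_0=b(\phi_0)$ and $a_0=a(\phi_0)$. We seek $x=X+\xi$ and $n=Z+\zeta$, and we put $v=D\xi$. Define
\[
\mathcal G(s,\zeta)=\frac{Z+\zeta}{|Z+\zeta|}-\frac Z{|Z|},\qquad F=(b-b_0)JX+(a-a_0)e_3 .
\]
It suffices to solve
\begin{equation}\label{eq:pert}
\zeta_s=(D+b)v+F,\qquad v_s=D\,\mathcal G(s,\zeta),\qquad \kappa\zeta|_{s=0}=F|_{s=0},\qquad v|_{s=0}=0,
\end{equation}
and then to set $\xi=\int_0^s\mathcal G$.

\emph{Step 1: majorants.} For a series $u=\sum u_k(\phi-\phi_0)^k$, let $[u](\sigma)=\sum|u_k|\sigma^k$. Then $[Du]\le(\partial_\sigma+1)[u]$. For $\sigma\le\ell$, Cauchy's estimates give
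\begin{equation}\label{eq:F}
[b]\le1,\qquad [F]\le C\nu\sum_{k\ge1}(\nu^{1/4}\ell)^k\le C\nu^{5/4}\ell .
\end{equation}

The map $n\mapsto n/|n|$ is analytic away from zero and homogeneous of degree zero. For $k\ge1$, its $k$th Taylor coefficient at $Z$ therefore has norm at most $(C_1/|Z|)^k$ as a multilinear map, where $C_1\ge1$ is an absolute constant. Put $Q=C_1[\zeta]/|Z|$. The series $[\mathcal G]$ is dominated, coefficient by coefficient, by $Q/(1-Q)$. Wherever $Q\le\frac12$, it follows that
\begin{equation}\label{eq:G}
[\mathcal G]\le\frac{2C_1}{|Z|}[\zeta],\qquad [D\mathcal G]\le\frac{4C_1}{|Z|}(\partial_\sigma+1)[\zeta].
\end{equation}

\emph{Step 2: the estimate.} Truncate the unknowns and the right sides of \eqref{eq:pert} to polynomials of a fixed degree in $\phi-\phi_0$. This gives a finite system of ODEs in $s$. Truncation does not increase $[\,\cdot\,]$. Define
\[
E(s,\sigma)=[\zeta]+\ell^{-1/2}[v],\qquad \mu(s)=2\ell^{1/2}+\frac{4C_1\ell^{-1/2}}{|Z(s)|}.
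\]
The function $E$ is Lipschitz in $s$ and polynomial in $\sigma$. By \eqref{eq:F} and \eqref{eq:G}, wherever $Q\le\frac12$ and $\sigma\le\ell$,
\[
\partial_sE\le\mu(s)(\partial_\sigma+1)E+C\nu^{5/4}\ell .
\]
The weight $\ell^{-1/2}$ balances the two terms of $\mu$. Indeed, \eqref{eq:log} gives
\begin{equation}\label{eq:mu}
\int_0^1\mu\,ds\le C\sqrt\ell .
\end{equation}

Let $\sigma(s)=\ell-\int_0^s\mu$, which is at least $\ell/2$ for small $\nu$. Along this curve the term $\mu\,\partial_\sigma E$ cancels. Gronwall's inequality gives
\begin{equation}\label{eq:E}
E(s,\sigma(s))\le C\nu^{5/4}\ell\,e^{C\sqrt\ell}\le\nu^{6/5}
\end{equation}
for small $\nu$. Since $|Z|\ge c\nu$, this implies $Q\le C\nu^{1/5}<\frac14$ along the curve. By continuation, the truncated solution exists on $[0,1]$ and satisfies \eqref{eq:E}, uniformly in the degree.

\emph{Step 3: the limit.} Each Taylor coefficient is bounded and Lipschitz in $s$, uniformly in the degree. Its equation involves only finitely many coefficients. A diagonal subsequence therefore converges to a power series that satisfies \eqref{eq:pert} and \eqref{eq:E}. This gives a smooth solution of \eqref{eq:S} on $|\phi-\phi_0|\le\ell/4$, with $|n|\ge|Z|/2$. By \eqref{eq:G} and \eqref{eq:log}, $|\xi|\le C\nu^{6/5}\ell$. Together with Lemma~\ref{lem:steady}, this gives \eqref{eq:size}.

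By the Cauchy--Schwarz inequality, $\int_0^1\sup_\phi|n|^{-1/2}ds\le C\sqrt\ell<\ell/4-1$. Hence (U) shows that the solutions for different $\phi_0$ fit together. For fixed $\nu$, Cauchy's estimates bound all $\phi$-derivatives uniformly in $\phi_0$. The equations then bound the $s$-derivatives. The family of translates is therefore regular.
\end{proof}

\subsection{Selection of design parameters}\label{sec:par}
We apply Lemma~\ref{lem:pass} to three profiles, always with $b=\lambda'$. The \emph{spin-up} is
\begin{equation}\label{eq:up}
\lambda=\tfrac12\log\frac g\nu+\tfrac12\log(1+e^{2\nu\phi}),\qquad z=0,\qquad a=ge^{-2\lambda}=\frac{\nu}{1+e^{2\nu\phi}} .
\end{equation}
Here $a+b=\nu$, and $|a|\le\nu$ in the strip. The data tend to those of a whirl as $\phi\to-\infty$, and to those of a spiral as $\phi\to+\infty$.

The \emph{peak} (upper sign) and the \emph{trough} (lower sign) are
\begin{equation}\label{eq:peak}
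\lambda'=\mp\nu\tanh(\nu^{1/4}\phi),\qquad z=\nu^{1/2}\sech(\nu^{1/4}\phi),\qquad a=z''+\lambda'z' .
\end{equation}
Here $a=\nu\sech''(\nu^{1/4}\phi)+O(\nu^{7/4})$. Since $\sech''(0)=-1$, the sum $|\tanh|+|\sech''|$ has a positive lower bound on $\R$. These two profiles connect the spirals with $b=\pm\nu$, and their axial displacement is at most $\nu^{1/2}$. All three profiles satisfy the hypotheses of Lemma~\ref{lem:pass} with an absolute constant $C_0$.

Let $\eta_0\ge\eta_1\ge\cdots>0$ be given. Choose successively decreasing numbers $R_j>0$ with $A(R_j)\le\eta_j/2$. Then choose decreasing numbers $\nu_j\in(0,1)$ so small that Lemma~\ref{lem:pass} applies and
\[
C\nu_j\log(1/\nu_j)+\nu_j^{1/2}\le\eta_j/2 ,
\]
where $C$ is the constant in \eqref{eq:size} for $R_j$. The three profiles for $(R_j,\nu_j)$ then satisfy
\begin{equation}\label{eq:small}
|x|+|z|\le\eta_j .
\end{equation}
So do all spirals with $R\le R_j$ and $|b|\le\nu_j$. The whirls with $R\le R_0$ lie within $\eta_0$ of $\Sigma(0)$.

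Define the following families, each closed under translation and reversal.
\begin{itemize}
\item $\mathcal K_0$ contains the whirls with $a=\nu_0$ and $0\le R\le R_0$, and the spin-up for $(R_0,\nu_0)$.
\item $\mathcal K_j$, $j\ge1$, contains the spirals with $(R,b)$ on the segment from $(R_{j-1},\nu_{j-1})$ to $(R_j,\nu_j)$, and the peak and the trough for $(R_j,\nu_j)$.
\end{itemize}
They are regular by Lemmas~\ref{lem:steady} and~\ref{lem:pass}. Let $H_j,\varepsilon_j$ be given by Lemma~\ref{lem:glue} for $(\mathcal K_j,\eta_j)$. Data that are admissible for this choice are called \emph{$j$-admissible}. Everything with index $0$ depends only on $\eta_0$.

\subsection{Result of the design}

\begin{theorem}\label{th:1}
For every $\eta>0$ there are $t_p,\delta_0>0$, depending only on $\eta,\kappa,g$, with the following property. Let the initial state be within $\delta_0$ of hover at $y_0$. Let $\gamma:[t_p,\infty)\to\R^3$ and $\psi:[t_p,\infty)\to(0,\infty)$ be continuous, with $\gamma(t_p)=y_0$.

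1) There is a motion from this state such that:

a) for $0\le t\le t_p$, we have $|y(t)-y_0|<\eta$ and $\operatorname{dist}(r(s,t),\Sigma(y_0))<\eta$ for all $s$;

b) for $t\ge t_p$,
\begin{equation}\label{eq:main}
|r(s,t)-\gamma(t)|<\psi(t)\qquad\text{for all }s\in[0,1].
\end{equation}

2) If $\gamma$ is uniformly continuous and $\psi$ is constant, this motion can be chosen with $U$ and $r_t$ bounded.

3) For every $t_1>t_p$ there is a motion from this state that satisfies a), satisfies \eqref{eq:main} on $[t_p,t_1]$, stays at distance less than $\eta$ from $\Sigma(\gamma(t_1))$ afterwards, and equals hover at $\gamma(t_1)$ for $t\ge t_1+t_p$.
\end{theorem}

\begin{proof}
1) Put $\eta_0=\eta/4$. For small $\delta_0$, Lemma~\ref{lem:settle} brings the system to hover by the time $t_s$ while respecting a). From then on we use \eqref{eq:T1}, with $\Gamma(t)=y_0$ for $t\le t_p$. The schedule is built in blocks. Block $j$ ends with an infinite \emph{ray}, on which $R=R_j$, $\lambda'=\nu_j$ and $z=0$. A ray takes only finite physical time. The next block replaces a remote part of it.

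\emph{Block $0$.} Take the spin-up \eqref{eq:up} with $\nu=\nu_0$. With a cutoff, replace $\lambda$ by its two affine asymptotes for large $|\phi|$. Far to the left, where $\lambda$ is constant, let $R$ rise slowly from $0$ to $R_0$. If the cutoff is remote enough and the rise is slow enough, the data \eqref{eq:f} are $0$-admissible everywhere.

Lemma~\ref{lem:glue} gives a motion that equals hover for all sufficiently negative $\phi$. Assign the time $t_s$ to such an angle. Then $t(+\infty)$ is finite, and we define
\[
t_p=t(+\infty)+1 .
\]
This number depends only on $\eta$. During this block the cable stays within $2\eta_0$ of $\Sigma(y_0)$, and the payload stays within $\eta_0$ of $y_0$.

Now choose the smooth path $\Gamma$ so that $|\Gamma-\gamma|\le\psi/4$ for $t\ge t_p$. Choose $\eta_j\le\eta_{j-1}$, $j\ge1$, so that
\begin{equation}\label{eq:etaj}
4\eta_j\le\psi(t)\qquad\text{for }t_p\le t\le t_p+j+1 .
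\end{equation}

\emph{Block $j\ge1$.} This block has three parts.
\begin{itemize}
\item A \emph{shift}. With $z=0$, the pair $(R,\lambda')$ moves slowly along the segment from $(R_{j-1},\nu_{j-1})$ to $(R_j,\nu_j)$.
\item Repeated \emph{cycles}, each consisting of a peak followed by a trough. Both profiles are cut off symmetrically, far from their centers, to their limits $\lambda'=\pm\nu_j$, $z=0$. Thus $\lambda$ and $z$ are periodic, and even about every center. We stop after the first cycle that ends later than $t_p+j$.
\item The final ray.
\end{itemize}
Fix the shift so slow, and the cutoffs so remote, that $(R,\lambda',(z''+\lambda'z')e_3)$ is within $\varepsilon_j/2$ of the data of a member of $\mathcal K_j$ on every window. This choice depends neither on the number of cycles nor on the value $\lambda_*$ of $\lambda$ at the start of the block.

We can make $\lambda_*$ as large as we wish by starting the block far out on the previous ray. Throughout the block, $\lambda\ge\lambda_*-C_j$, with $C_j$ independent of $\lambda_*$. For large $\lambda_*$, the shift, one cycle and the final ray therefore take less than $\frac12$ unit of time in total. By induction, block $j$ ends before $t_p+j+\frac12$. Its shift ends before $t_p+j$, and before $t_p-\frac12$ if $j=1$.

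The derivatives of $\Gamma$ are bounded for $t\le t_p+j+1$, and $dt/d\phi=e^{-\lambda}$. Hence the last term of \eqref{eq:f} is $O(e^{-2\lambda_*})$ in $C^5$ with respect to $\phi$. For large $\lambda_*$, the data are thus $j$-admissible on the block. They are also both $j$-admissible and $(j-1)$-admissible on an arbitrarily long stretch of the preceding ray. Lemma~\ref{lem:glue} gives a solution on the block and on this stretch. By (U), it agrees with the previous solution in the middle of the stretch, and we join the two there.

The blocks cover all $t\ge t_s$. By \eqref{eq:close} and \eqref{eq:small}, we have $|r-\Gamma|\le2\eta_{j-1}$ during the shift of block $j$, and $|r-\Gamma|\le2\eta_j$ during its cycles and its ray. This completes the proof of a). With \eqref{eq:etaj} and the times found above, it also gives $|r-\gamma|\le\frac34\psi$ for $t\ge t_p$, which proves b).

2) By mollification, $\Gamma$ can be chosen with bounded derivatives of every positive order. The cycles of block $1$ can then be repeated forever. The function $\lambda$ remains bounded, and \eqref{eq:close} bounds $Dx$ and $n$. By \eqref{eq:T1}, $r_t$ and $U$ are bounded.

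3) Take $\Gamma=\gamma(t_1)$ for $t\ge t_1$, and require $|\Gamma-\gamma|\le\psi/4$ and $4\eta_1\le\psi$ on $[t_p,t_1]$. Run the cycles of block $1$ past the time $t_1$. Let $\phi_1$ be the center of the first peak, and $\phi_2$ the first peak center after $t_1$. Then $t(\phi_1)<t_p-\frac12$ and $t(\phi_2)<t_1+\frac12$. Continue the schedule by
\[
(R,\lambda,z)(\phi_2+\phi)=(R,\lambda,z)(\phi_1-\phi),\qquad\phi\ge0 .
\]
The result is smooth because the cycles are periodic and even about the peaks. Since $\Gamma$ is constant before $t_p$ and after $t_1$, the new data are the reversal \eqref{eq:rev} of the initial ones. The families $\mathcal K_0,\mathcal K_1$ are closed under reversal, so the same applications of Lemma~\ref{lem:glue} give the solution and the same bounds. The motion equals hover at $\gamma(t_1)$ from the time $t(\phi_2)+t(\phi_1)-t_s<t_1+t_p$ on.
\end{proof}

\section{Obstacles and Dead Time}

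\subsection{Solvability of safe regulation and delivery}

\begin{theorem}\label{th:2}
Let $\eta>0$, and let $t_p,\delta_0$ be as in Theorem~\ref{th:1}. Suppose that $\mathcal C(0)$ contains the $\eta$-neighborhood of $\Sigma(y_0)$, and that $\mathcal C(t)=\mathcal C(0)$ for $t\le t_p$. For every initial state within $\delta_0$ of hover at $y_0$, the following hold.

1) Safe output regulation is solvable if and only if there is a safe path $\gamma$ from $y_0$ with $\gamma(t)-y_r(t)\to0$.

2) Suppose that $\mathcal C$ does not depend on time and also contains the $\eta$-neighborhood of $\Sigma(y_f)$. Then safe delivery to $y_f$ is possible if and only if $y_0$ and $y_f$ lie in the same connected component of $\mathcal C$. In that case it can be completed in any time greater than $2t_p$.
\end{theorem}

\begin{proof}
1) Given a safe motion, its payload trajectory is a safe path from $y(0)$. The point $y(0)$ lies in the open ball of radius $\eta$ about $y_0$. Changing the trajectory inside this ball near $t=0$ gives a safe path from $y_0$.

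Conversely, let $\gamma$ be a safe path with $\gamma-y_r\to0$. The compact set $\gamma([0,t_p])$ lies in $\mathcal C(t_p)$. By continuity, there is $t'>t_p$ such that $\gamma([0,t'])\subset\mathcal C(t)$ for all $t\in[t_p,t']$. We may therefore reparametrize $\gamma$ on $[0,t']$ so that it waits at $y_0$ until $t_p$ and remains safe. Let $\psi(t)$ be the smaller of $e^{-t}$ and the distance from $(\gamma(t),t)$ to the closed set $\{h\le0\}$. This function is continuous and positive. Property~1 of Theorem~\ref{th:1} gives a safe motion with $y-\gamma\to0$.

2) Necessity follows from the continuity of $y$. For sufficiency, take any $t_1>t_p$. Components of open sets are path connected, so $y_0$ can be joined to $y_f$ in $\mathcal C$ over the interval $[t_p,t_1]$. Apply Property~3 of Theorem~\ref{th:1} with a small constant $\psi$.
\end{proof}

\begin{remark}
The criterion does not require a motion with zero tracking error. For example, $y_r=2g\sin t\;e_3$ is generated by a linear exosystem, but by \eqref{eq:p2} exact tracking would make the tension vanish in every period. Regulation to this reference is nevertheless solvable. We do not claim bounded inputs when $\psi\to0$, since our construction then raises the spin rate without limit.
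\end{remark}

\subsection{Shortening the preparation}
The preparation can be traded for a climb. If $(\hat r,\hat N)$ is a motion and $\Lambda\ge1$, substitution in \eqref{eq:p1}, \eqref{eq:p2} shows that
\begin{equation}\label{eq:scale}
r(s,t)=\hat r(s,\Lambda t)+\beta(t),\quad N(s,t)=\Lambda^2\hat N(s,\Lambda t),\quad \beta(t)=\tfrac12(\Lambda^2-1)gt^2e_3,
\end{equation}
is also a motion.

\begin{theorem}\label{th:3}
Let $\eta>0$, and let $t_p,\delta_0$ be as in Theorem~\ref{th:1}. Consider an initial state with $\|r(\cdot,0)-y_0-se_3\|_{H^3}\le\delta_0/2$ and with arbitrary velocity. Let $\gamma$ and $\psi>0$ be continuous on $[0,\infty)$, with $\gamma(0)=y_0$. For every $t_a>0$ there is a motion from this state such that, for all $s$:

1) $|r(s,t)-\gamma(t)|<\psi(t)$ for $t\ge t_a$;

2) $|r^\perp(s,t)-\gamma^\perp(t)|<2\eta$ for all $t\ge0$;

3) $|r_3(s,t)-\gamma_3(t)|<1+2\eta+gt_p^2/2$ for all $t\ge0$.

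\noindent The last bound is independent of $t_a$ and of the initial velocity.
\end{theorem}

\begin{proof}
Put $t'=t_p/\Lambda$. Choose $\Lambda$ so large that $\|r_t(\cdot,0)\|_{H^2}\le\Lambda\delta_0/2$, that $2t'\le t_a$, and that $|\gamma-y_0|<\eta$ on $[0,2t']$. The state $(r,r_t/\Lambda)$ is then within $\delta_0$ of hover. For $t\ge t'$ define
\[
\tilde\gamma(t)=\gamma(t)+\max\{0,\,2-t/t'\}\,\big(y_0+\beta(t')-\gamma(t')\big).
\]
Apply Theorem~\ref{th:1} to this state, with the path $\hat\gamma(\Lambda t)=\tilde\gamma(t)-\beta(t)$ and the tolerance $\hat\psi(\Lambda t)=\min\{\eta,\psi(t)\}$. Note that $\hat\gamma(t_p)=y_0$. Transform the resulting motion by \eqref{eq:scale}.

For $t\le t'$, the cable is within $\eta$ of $\Sigma(y_0)+\beta(t)$, where $\beta$ is vertical and $|\beta|\le gt_p^2/2$. For $t\ge t'$, it is within $\min\{\eta,\psi\}$ of $\tilde\gamma$. The difference $\tilde\gamma-\gamma$ is less than $\eta$ horizontally and less than $\eta+gt_p^2/2$ vertically, and it vanishes for $t\ge2t'$. The three claims follow.
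\end{proof}

\section{Application to UAV Delivery}
We take the cable, the reference and the barrier from \cite[Sec.~5]{WK}, and omit the wind and the artificial anti-damping. The cable is $1$\,m long with mass $0.5$\,kg, and the payload has mass $15$\,kg, so $\kappa=1/30$. The lateral reference is $y_{r,1}=\sin(\pi t/4)+\cos(\pi t/4)$. The barrier function is
\[
h(y,t)=y_1-y_{r,1}(t)-3e^{-0.4t}.
\]

In the linear model, the input needs about $0.058$\,s to reach the payload. Consider a vertical cable that translates toward the barrier with initial clearance $h_0>0$. Its payload coasts throughout this time. If the speed is large enough, no input prevents a collision in that model.

For the nonlinear cable, apply Theorem~\ref{th:3} with $t_a=1$, $\eta=h_0/4$ and
\[
\gamma_1=y_{r,1}+(3+h_0)e^{-0.4t},\qquad \psi=h_0e^{-0.4t},
\]
keeping $\gamma_2$ and $\gamma_3$ constant. Since $2\eta<\psi$ on $[0,1]$, we obtain
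\[
0<h(r(s,t),t)<2h_0e^{-0.4t}\qquad\text{for all }s\in[0,1],\ t\ge0 .
\]
Thus, for every speed and every positive clearance, the whole cable can be kept in a shrinking two-sided corridor, and the lateral tracking error tends to zero. If the initial position is unsafe, choose $\gamma$ so that it joins such a path by the time $t_a$. The whole cable is then safe from $t_a$ on, for any prescribed $t_a>0$.

Theorem~\ref{th:2} covers tasks with no counterpart in the linear model. For example, let two rooms, each large enough for hovering, be joined by a winding tunnel. Delivery through the tunnel is possible however narrow it is compared with the cable length. The time needed is bounded independently of the tunnel.

\section{Conclusion}
For the ideal heavy cable in three dimensions, starting near hover and with unlimited thrust, the dynamics put no restriction on the routes that can be flown after a fixed preparation. If the obstacles are at rest during that preparation, safe regulation and safe delivery reduce to the existence of a safe path for a point. The mechanism is a taut spinning coil, whose spin rate can rise and fall while the coil stays in place.

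The construction is open-loop, and we have not studied its stability or its sensitivity to disturbances. It also uses the third dimension and the absence of self-contact. The feasible routes under a thrust limit, for planar motion, or for a cable of positive thickness remain to be determined.

\appendix
\section*{Appendix}

\section{Tangent equations and uniqueness}\label{app:A}
In this appendix, $T=|N|$ and $\tau=r_s$ refer to the original variables. As in the derivation of \eqref{eq:W}, a motion satisfies
\begin{equation}\label{eq:A1}
\tau_{tt}=(T\tau)_{ss},\quad T_{ss}=T|\tau_s|^2-|\tau_t|^2,\quad \tau_s(0,t)=0,\quad T_s(0,t)=\kappa T(0,t).
\end{equation}
The two boundary conditions are the normal and tangential parts of $N_s=\kappa N$. Conversely, a solution of \eqref{eq:A1} with $|\tau|=1$ and $T>0$ gives a motion: solve \eqref{eq:p2} for $y$ and put $r=y+\int_0^s\tau$. The ODE for $T$ shows that $T$ and $T_s$ are locally Lipschitz in $(s,t)$.

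Let $P=\partial_t^2-T\partial_s^2-2T_s\partial_s$ and $\mathcal E=|w_t|^2+T|w_s|^2$. Then
\begin{align}
\partial_t\mathcal E-\partial_s(2Tw_s\cdot w_t)&=2w_t\cdot Pw+O(\mathcal E),\label{eq:I1}\\
\partial_s\mathcal E-\partial_t(2w_s\cdot w_t)&=-2w_s\cdot Pw+O(\mathcal E).\label{eq:I2}
\end{align}
For two solutions $(\tau,T)$ and $(\tilde\tau,\tilde T)$, the differences $w=\tau-\tilde\tau$ and $d=T-\tilde T$ satisfy
\begin{equation}\label{eq:diff}
Pw=T_{ss}w+(d\tilde\tau)_{ss},\qquad d_{ss}-|\tau_s|^2d=O(|\partial w|).
\end{equation}

\emph{Uniqueness for a given input.} Equal inputs give $w=0$ and $d=0$ at $s=1$. At $s=0$ we have $w_s=0$ and $d_s=\kappa d$. The boundary value problem for $d$ is coercive, so $\|d\|_{H^2}\le C\|\partial w\|$. Hence $\|Pw\|\le C\|(w,\partial w)\|$. If the initial states agree, \eqref{eq:I1} and Gronwall's inequality give $w=0$. The motions then coincide.

\emph{Uniqueness for a given payload force.} Suppose that $N(0,t)=\tilde N(0,t)$ on $[t',t'']$, and that $T\ge\theta^{-2}$. Then $w$ and $d$ have zero Cauchy data at $s=0$. For every $s$ and $t$, \eqref{eq:diff} gives
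\[
\|Pw\|_{L^2(0,s)}\le C\|(w,\partial w)\|_{L^2(0,s)} .
\]
Integrate \eqref{eq:I2} over the trapezoid $t'+\theta s\le t\le t''-\theta s$, and apply Gronwall's inequality in $s$. It follows that the solutions agree on $[0,1]\times[t'+\theta,t''-\theta]$.

\section{Proof of Lemma~\ref{lem:settle}}\label{app:B}
We follow the constructive method of \cite{Li}. Put $\theta=(2\kappa/g)^{1/2}$ and $t_s=5\theta$.

\emph{Step 1: two small-data problems.} Prescribe $T(0,t)=g/\kappa+O(\delta)$ in $W^{1,\infty}$. We solve \eqref{eq:A1} in each of the following settings:
\begin{itemize}
\item[(F)] on $[0,2]\times[0,4\theta]$, with Cauchy data at $t=0$ and with $\tau_s=0$ at both ends;
\item[(S)] on $[0,1]\times\R$, with Cauchy data at $s=0$.
\end{itemize}
The Cauchy data of $\tau-e_3$ are assumed to be $O(\delta)$ in $H^2\times H^1$, and compatible with $|\tau|=1$ and with the boundary conditions.

For Lipschitz $T$ and $T_s$ with $T\ge\theta^{-2}$, both linear problems for $P$ are well posed, and
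\begin{equation}\label{eq:lin}
\sup_t\|(w,\partial w)\|\le C\Big(\|\text{Cauchy data}\|_{H^1\times L^2}+\sup_t\|Pw\|\Big).
\end{equation}
For (F), this follows from \eqref{eq:I1}. Multiplying \eqref{eq:I2} by $2-s$ shows that the right side also bounds $w_t(0,\cdot)$ in $L^2$. For (S), first integrate \eqref{eq:I2} over a trapezoid of fixed size about the given time, and then use \eqref{eq:I1} with a cutoff in $t$.

Let $\mathcal B$ be the set of $\hat\tau$ such that $\hat\tau-e_3$ and its derivatives up to order two have norm at most $B\delta$ in $L^\infty_tL^2_s$. It is complete in the weaker norm on the left of \eqref{eq:lin}. Given $\hat\tau\in\mathcal B$, compute $T$ from the ODE in \eqref{eq:A1}, with $\hat\tau$ in place of $\tau$. Then:
\begin{itemize}
\item $T$ and $T_s$ differ from their hover values by $O(\delta+B^2\delta^2)$ in the Lipschitz norm, so $T\ge\theta^{-2}$;
\item $T_{ss}\hat\tau$ and its first derivatives are $O(B^2\delta^2)$ in $L^\infty_tL^2_s$.
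\end{itemize}
Solve $P\tau=T_{ss}\hat\tau$. Apply \eqref{eq:lin} to $\tau-e_3$ and to $\tau_t$, using
\[
P\tau_t=\partial_t(T_{ss}\hat\tau)+T_t\tau_{ss}+2T_{st}\tau_s ,
\]
and recover $\tau_{ss}$ from the equation. The last two terms have small coefficients and are absorbed. The new norm is at most $C\delta+CB^2\delta^2$. Thus $\hat\tau\mapsto\tau$ preserves $\mathcal B$ for $B=2C$ and small $\delta$.

For two elements of $\mathcal B$, the difference of the tensions in $L^\infty_tH^2_s$ is at most $CB\delta$ times their distance in the weaker norm. By \eqref{eq:lin}, the map is a contraction in that norm for small $\delta$. Its fixed point solves \eqref{eq:A1}, and the linear theory gives its continuity in time. The function $m=|\tau|^2-1$ satisfies $Pm=2T_{ss}m$ with zero data, so $|\tau|=1$.

\emph{Step 2: joining the solutions.} Extend the initial $\tau$ and $\tau_t$ to $[0,2]$, with $\tau=e_3$ near $s=2$. Then normalize $\tau$ and project $\tau_t$ onto its normal plane. This preserves the $O(\delta)$ bound. Solve (F) with $T(0,t)=g/\kappa$.

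The resulting payload trajectory satisfies $\ddot y=g(\tau(0,t)-e_3)$. The trace bound, applied to $\tau_t$, shows that $y-y_0$ is $O(\delta)$ in $H^4(0,4\theta)$. Choose $\tilde y$ with $\tilde y=y$ on $[0,3\theta]$, $\tilde y=y_0$ for $t\ge4\theta$, and $\|\tilde y-y_0\|_{H^4(\R)}\le C\delta$. Solve (S) with $\kappa N(0,t)=\ddot{\tilde y}+ge_3$, and take $\tilde y$ as the payload trajectory.

By Appendix~\ref{app:A}, the two motions agree on $[0,1]\times[\theta,2\theta]$, and the second equals hover for $t\ge5\theta$. Using the first until the time $\theta$ and the second afterwards proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{WK} J.~Wang and M.~Krstic. Safe output regulation of coupled hyperbolic PDE-ODE systems. arXiv:2512.05822, 2025.
\bibitem{Ames} A.~D. Ames, X.~Xu, J.~W. Grizzle and P.~Tabuada. Control barrier function based quadratic programs for safety critical systems. \emph{IEEE Trans. Automat. Control}, 62, 2017.
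\bibitem{CoronEuler} J.-M. Coron. On the controllability of 2-D incompressible perfect fluids. \emph{J. Math. Pures Appl.}, 75, 1996.
\bibitem{CoronTrelat} J.-M. Coron and E.~Tr\'elat. Global steady-state stabilization and controllability of 1D semilinear wave equations. \emph{Commun. Contemp. Math.}, 8, 2006.
\bibitem{Iguchi} T.~Iguchi and M.~Takayama. Well-posedness of the initial boundary value problem for the motion of an inextensible hanging string. arXiv:2502.16904, 2025.
\bibitem{Jiang} Y.~Jiang and J.~Wang. Output-positive adaptive control of parabolic PDE-ODE cascades. arXiv:2602.04656, 2026.
\bibitem{Kato} T.~Kato. The Cauchy problem for quasi-linear symmetric hyperbolic systems. \emph{Arch. Rational Mech. Anal.}, 58, 1975.
\bibitem{Knuppel} T.~Kn\"uppel and F.~Woittennek. Control design for quasi-linear hyperbolic systems with an application to the heavy rope. \emph{IEEE Trans. Automat. Control}, 60, 2015.
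\bibitem{Koga} S.~Koga and M.~Krstic. Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics. \emph{IEEE Trans. Automat. Control}, 68, 2023.
\bibitem{Kolodner} I.~I. Kolodner. Heavy rotating string: a nonlinear eigenvalue problem. \emph{Comm. Pure Appl. Math.}, 8, 1955.
\bibitem{KrsticChain} M.~Krstic. The heavy chain PDE: rapid stabilization by backstepping. arXiv:2609.14947, 2026.
\bibitem{Bement} M.~Krstic and M.~Bement. Nonovershooting control of strict-feedback nonlinear systems. \emph{IEEE Trans. Automat. Control}, 51, 2006.
\bibitem{Li} T.~Li. \emph{Controllability and Observability for Quasilinear Hyperbolic Systems}. AIMS, 2010.
\bibitem{Majda} A.~Majda. \emph{Compressible Fluid Flow and Systems of Conservation Laws in Several Space Variables}, Chapter~2. Springer, 1984.
\bibitem{Murray} R.~M. Murray. Trajectory generation for a towed cable system using differential flatness. \emph{Proc. IFAC World Congress}, 1996.
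\bibitem{Nirenberg} L.~Nirenberg. An abstract form of the nonlinear Cauchy--Kowalewski theorem. \emph{J. Differential Geom.}, 6, 1972.
\bibitem{Petit} N.~Petit and P.~Rouchon. Flatness of heavy chain systems. \emph{SIAM J. Control Optim.}, 40, 2001.
\bibitem{Pham} H.~Pham and Q.-C. Pham. Robotic manipulation of a rotating chain. \emph{IEEE Trans. Robotics}, 34, 2018.
\bibitem{Preston} S.~C. Preston. The motion of whips and chains. arXiv:1105.1944, 2011.
\bibitem{Rapuano} A.~Rapuano, Y.~Shen, F.~Califano, C.~Gabellieri and A.~Franchi. Nonlinear predictive control of the continuum and hybrid dynamics of a suspended deformable cable for aerial pick and place. arXiv:2602.17199, 2026.
\bibitem{Strohle} T.~Str\"ohle and P.~Betsch. A simultaneous space-time discretization approach to the inverse dynamics of geometrically exact strings. \emph{Int. J. Numer. Methods Eng.}, 2022. doi:10.1002/nme.6951.
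\bibitem{Sussmann} H.~J. Sussmann and W.~Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. \emph{Proc. IEEE Conf. Decision and Control}, 1991.
\bibitem{Tang} S.~Tang and V.~Kumar. Mixed integer quadratic program trajectory generation for a quadrotor with a cable-suspended payload. \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 2015.
\bibitem{Zhao} Z.~Zhao, J.~Wang and W.~Lan. Data-driven safe output regulation of strict-feedback linear systems with input delay. arXiv:2601.14089, 2026.
\end{thebibliography}

\end{document}
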